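\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\allowdisplaybreaks[4]

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lf}{\mathbb{L}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\eqD}{\overset{D}{=}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title{Model Recovery in Distributional LQR:\\ One Return Distribution Determines the System}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distributional reinforcement learning (DRL) rests on the premise that the distribution of a random return says more about an environment than its mean does. We determine how much more for the discounted linear quadratic regulator (LQR) with Gaussian disturbances. Under an explicit condition that holds for almost every system, the return distribution of one policy at one initial state determines the closed-loop matrix, the cost matrix, the disturbance covariance and the initial state, up to a change of coordinates and two signs. This holds in every dimension. The discount factor and the state dimension need not be known, because the true system is the unique explanation of minimal order. With $n$ states and $p$ inputs, it follows that $n+p+1$ state--action return distributions of a single policy determine the optimal controller, whereas the entire expected state--action value function does not. That controller can be estimated at the parametric rate from sampled returns alone. We also characterise the closure of the set of return distributions by one inequality on their chi-square weights, and we extend the recovery theorem to partially observable systems. The main proof converts the distributional Bellman equation into a symplectic $q$-difference equation and shows that its solution satisfies no unexpected algebraic relation.
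\end{abstract}

\begin{IEEEkeywords}
Distributional LQR, distributional RL, identifiability, inverse spectral problem, partially observable system
\end{IEEEkeywords}

\section{Introduction}

Reinforcement learning (RL) usually summarises a policy by its expected return. Distributional reinforcement learning (DRL) \cite{bellemare2017,bdr2023} keeps the whole law of the return, on the grounds that this law is more informative. Wang \textit{et al.} \cite{wang2024} brought this point of view to the discounted linear quadratic regulator (LQR). They expressed the random return of a linear policy as an explicit series in the disturbances, and they proposed the use of the learned distribution for policy improvement as a next step.

Their results go from the system to the distribution. To know what the distribution can be used for, one has to go in the other direction:
\begin{center}
\emph{Which laws are return distributions, and what does one of them reveal about the system that produced it?}
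\end{center}

One might expect it to reveal little. A return is a single number, which records neither the states that were visited nor the times at which costs were paid. For Gaussian disturbances and a zero initial state, its law is equivalent to the spectrum of a positive operator, and a spectrum seldom determines an operator. Indeed, without discounting, a system and its dual have the same cost distribution over every finite horizon.

We show that discounting changes the answer. For almost every linear Gaussian system, one return distribution determines the system up to the obvious symmetries. In this setting, exact distributional policy evaluation therefore amounts to system identification.

\subsection{Related Work}

Work on distributional LQR has addressed the forward problem. Following \cite{wang2024}, Teng \textit{et al.} \cite{teng2025} wrote the truncated return as a quadratic form and obtained a weighted non-central chi-square law in the Gaussian case. The exact variance of the return is computed in \cite{teng2026} and used there for mean--variance control. These papers do not determine which weights can occur, or whether different systems can share them.

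A second line of research asks how far value information constrains a model. Value-equivalent models are studied in \cite{grimm2020}, and the recovery of models from $Q$-values in \cite{letcher2026}. The closest result to ours is due to Kastner \textit{et al.} \cite{kastner2023}: a model that reproduces the return distributions of \emph{all} policies at \emph{all} states suffices for risk-sensitive planning. We use one policy, and either one state or $n+p+1$ state--action pairs. Cost-driven identification of linear Gaussian systems \cite{tian2026} uses time-indexed observations and costs, neither of which is available here.

Several of our tools are classical. The recursion in Lemma~\ref{lem:transform} combines the Gaussian calculation of risk-sensitive control \cite{jacobson1973} with the rescaling of the risk parameter under discounting \cite{chung1987}. We linearise it in the usual symplectic way \cite{vaughan1970}. The proof of Lemma~\ref{lem:generic} follows the Galois theory of difference equations \cite{vanderput1997}. Deducing a large Galois group from irreducibility and local data is an established strategy, used for $q$-difference equations by Roques \cite{roques2011}. The inequality in Theorem~\ref{thm:range} is a multiplicative analogue of the eigenvalue gaps of the Benjamin--Ono Lax operator \cite{gerard2021}, and the idea of building a shift from spectral data comes from the inverse theory of Hankel operators \cite{liang2022}.

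\subsection{Contributions}

\begin{enumerate}
\item We characterise the closure of the set of return distributions generated by $m$ independent Gaussian disturbance channels (Theorem~\ref{thm:range}).
\item Our main result is that one return distribution determines a non-resonant, indecomposable closed loop (Theorem~\ref{thm:main}). No genericity is required of the competing system.
\item We show that $n+p+1$ distributions of one policy determine the plant and the optimal gain (Theorem~\ref{thm:improve}). Finitely many moments suffice, and the gain can be estimated from sampled returns at the parametric rate (Theorem~\ref{thm:samples}).
\item We prove a recovery theorem for partially observable systems, where the disturbance covariance and the cost matrix of the closed loop may be singular (Theorem~\ref{thm:lqg}).
\end{enumerate}

\subsection{Organisation and Notations}

Section~\ref{sec:problem} formulates the problem. Sections~\ref{sec:main} and~\ref{sec:lqg} state the results for state feedback and output feedback. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. All proofs are in the Appendix.

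We write $\rho(\cdot)$ for the spectral radius and $\eqD$ for equality in law. Inequalities between symmetric matrices refer to the semidefinite order. The fields of real and complex rational functions of $s$ are $\R(s)$ and $\Cx(s)$. Numbers $z_1,\ldots,z_k$ are \emph{multiplicatively independent} if they are non-zero and $\prod_i z_i^{e_i}=1$, with integers $e_i$, forces all $e_i=0$. ``Almost every'' refers to Lebesgue measure.

\section{Problem Statement}\label{sec:problem}

\subsection{Classical Discounted LQR}

The plant is
\[
x_{t+1}=Ax_t+Bu_t+v_t,\qquad x_t\in\R^n,\quad u_t\in\R^p,
\]
with independent disturbances $v_t\sim\mathcal N(0,\Sigma)$ and $\Sigma>0$. The stage cost is $x^\top Qx+u^\top Ru$ with $Q,R>0$, and the discount factor is $\gamma\in(0,1)$. The expected discounted cost is minimised by $u_t=K^*x_t$, where $K^*$ is obtained from the discounted Riccati equation.

For a stabilising gain $K$, put $A_K=A+BK$ and $Q_K=Q+K^\top RK$. Let $P$ solve $P=Q_K+\gamma A_K^\top PA_K$.

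\subsection{Distributional LQR and Its Inverse Problem}

A \emph{closed loop} of order $n$ is any tuple $(A_K,Q_K,\Sigma,\gamma)$ of real $n\times n$ matrices and a discount factor such that $Q_K\ge0$, $\Sigma\ge0$ and $\gamma\rho(A_K)^2<1$. It is \emph{definite} if $Q_K>0$ and $\Sigma>0$, as is the case for LQR. Its random return is
\[
G^K(x)=\sum_{t=0}^\infty\gamma^tx_t^\top Q_Kx_t,\qquad x_{t+1}=A_Kx_t+v_t,\quad x_0=x .
\]
Telescoping $\gamma^tx_t^\top Px_t$ gives the representation of \cite{wang2024},
\begin{equation}\label{eq:series}
G^K(x)=x^\top Px+\sum_{t=0}^\infty\gamma^{t+1}\big(v_t^\top Pv_t+2v_t^\top PA_Kx_t\big).
\end{equation}
For a plant, $G^K(x,u)$ denotes the return when $u_0=u$ and the gain $K$ is used from time $1$ onwards.

The law of $G^K(x)$ is unaffected by a change of coordinates and by the substitutions $x_t\mapsto-x_t$ and $x_t\mapsto(-1)^tx_t$. It therefore cannot distinguish two closed loops related by
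\begin{equation}\label{eq:equiv}
\tilde A_K=\pm TA_KT^{-1},\qquad \tilde\Sigma=T\Sigma T^\top,\qquad \tilde x=\pm Tx,\qquad T^\top\tilde Q_KT=Q_K ,
\end{equation}
where $T$ is real and invertible and the two signs are independent. We ask whether this is the only ambiguity. The following example shows that expected returns leave much more undetermined.

\begin{example}\label{ex:mean}
Let $K=0$, and let $U$ satisfy $U^\top PU=P$. The plants $(A,B)$ and $(UA,UB)$ then have the same value of $\E[G^K(x,u)]$ at every pair $(x,u)$.

Take $Q=\Sigma=I_2$, $R=1$, $B=(1,0)^\top$ and $A=aI_2$ with $0<a<1$. Let $U=U_0$ exchange the two coordinates, and put $h(y)=\gamma y/(1+\gamma y)$. The two optimal gains are $(-ah(y_0),0)$ and $(-ah(y_2),0)$, where
\[
y_0=1+a^2h(y_0),\qquad y_1=1+a^2h(y_2),\qquad y_2=1+\gamma a^2y_1 .
\]
They differ, because $y_2=y_0$ would give $h(y_0)=\gamma y_0$. With $U=P^{-1/2}U_0P^{1/2}$, the difference persists for all nearby plants. Thus, on an open set of plants, the whole expected state--action value function of $K$ fails to determine $K^*$.
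\end{example}

\section{Main Results on the Inverse Problem}\label{sec:main}

\subsection{Characterisation of the Return Distributions}

We begin by writing the distributional Bellman equation in the Laplace domain. Appendix~\ref{app:transform} contains the calculation.

\begin{lemma}\label{lem:transform}
For every closed loop and every $x$,
\begin{equation}\label{eq:chi}
G^K(x)\eqD c+\sum_{k\ge1}\big(\sqrt{\lambda_k}\,\xi_k+\beta_k\big)^2 ,
\end{equation}
where the $\xi_k$ are independent standard normal variables, $c\ge0$, $\sum_k\beta_k^2<\infty$, and $\lambda_1\ge\lambda_2\ge\cdots\ge0$ is summable. For $s\ge0$,
\begin{equation}\label{eq:laplace}
\E\big[e^{-sG^K(x)/2}\big]=d(s)^{-1/2}e^{-x^\top\Pi(s)x/2}.
\end{equation}
Here $d(s)=\prod_k(1+s\lambda_k)$ is entire, the symmetric matrix $\Pi(s)$ is meromorphic on $\Cx$, and
\begin{align}
\Pi(s)&=sQ_K+A_K^\top\Pi(\gamma s)\big(I+\Sigma\Pi(\gamma s)\big)^{-1}A_K,\label{eq:riccati}\\
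d(s)&=\det\big(I+\Sigma\Pi(\gamma s)\big)\,d(\gamma s).\label{eq:det}
\end{align}
Moreover, $\Pi(0)=0$, $\Pi'(0)=P$, and $sQ_K\le\Pi(s)\le sP$ for $s\ge0$. The law of $G^K(x)$ determines both $d(s)$ and $x^\top\Pi(s)x$.
\end{lemma}

Not every law of the form \eqref{eq:chi} is a return distribution. The next theorem, proved in Appendix~\ref{app:range}, identifies the constraint that the Bellman equation imposes.

\begin{theorem}\label{thm:range}
Fix $\gamma\in(0,1)$ and $m\ge1$. Consider the laws of $G^K(x)$ over all initial states and all closed loops of any order with discount $\gamma$ and $\rank\Sigma\le m$. Their weak closure consists exactly of the laws \eqref{eq:chi} with
\begin{equation}\label{eq:gap}
\lambda_{k+m}\le\gamma\lambda_k\qquad\text{for all }k\ge1 .
\end{equation}
\end{theorem}

In particular, the weights decay at a geometric rate that depends only on the discount and on the number of disturbance channels.

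\subsection{Recovery from One Return Distribution}

Consider a definite closed loop. Let $a_1,\ldots,a_n$ be the eigenvalues of $A_K$, and let $\mu_1,\ldots,\mu_n$ be those of $Q_K^{-1}\Sigma^{-1}A_K$. We call the closed loop
\begin{itemize}
\item \emph{non-resonant} if $\gamma,a_1,\ldots,a_n,\mu_1,\ldots,\mu_n$ are multiplicatively independent;
\item \emph{indecomposable} if no real change of coordinates makes $A_K$, $Q_K$ and $\Sigma$ block diagonal with the same two non-empty blocks.
\end{itemize}
The second condition says that the system is not a pair of independent subsystems. Our main theorem is proved in Appendices~\ref{app:independence}--\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $(A_K,Q_K,\Sigma,\gamma)$ be a definite, non-resonant and indecomposable closed loop of order $n$. Let $(\tilde A_K,\tilde Q_K,\tilde\Sigma,\tilde\gamma)$ be any definite closed loop of order $\tilde n$, where $\tilde n\le n$ or $\tilde\gamma=\gamma$. Then, for arbitrary initial states $x$ and $\tilde x$,
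\[
\tilde G^K(\tilde x)\eqD G^K(x)
\]
if and only if $\tilde n=n$, $\tilde\gamma=\gamma$, and \eqref{eq:equiv} holds for some $T$. For each $n$ and $\gamma$, almost every definite closed loop is non-resonant and indecomposable.
\end{theorem}

The choice $x=0$ is allowed. For example, the law of the cost of a system started at rest determines all its closed-loop poles up to a common sign.

\begin{remark}
The proof has three parts. First, the $n(n+1)/2$ entries of $\Pi(s)$ are algebraically independent over $\Cx(s)$. Second, the rescalings $d(\gamma^ks)$ of the observed function $d$ span, over $\Cx(s)$, the products of $d$ with all minors of $\Pi$. A competing system must therefore have the same space of minors. Third, a theorem of Hua turns this coincidence into an affine relation between $\Pi$ and $\tilde\Pi$, and positivity forces the relation to be a constant change of coordinates.
\end{remark}

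\subsection{Policy Improvement from Return Distributions}

A few more distributions fix the coordinates and separate $A$ from $B$. Let $z_1,\ldots,z_{n+p}$ be state--action pairs that form a basis of $\R^{n+p}$, and put $z_0=z_1+\cdots+z_{n+p}$. The gain $K$, the input weight $R$ and the discount $\gamma$ are now fixed, while $(A,B,Q,\Sigma)$ is unknown. Appendix~\ref{app:improve} proves the following statement.

\begin{theorem}\label{thm:improve}
Suppose that the closed loop of $(A,B,Q,\Sigma)$ is non-resonant and indecomposable, and that $[A\ B]\sum_{j\in J}z_j\ne0$ for every non-empty $J\subseteq\{1,\ldots,n+p\}$. If another plant of the same dimensions, also stabilised by $K$, satisfies $\tilde G^K(z_j)\eqD G^K(z_j)$ for $j=0,\ldots,n+p$, then
\[
(\tilde A,\tilde B)=\pm(A,B),\qquad \tilde Q=Q,\qquad \tilde\Sigma=\Sigma .
\]
In particular, the two plants have the same optimal gain, and the same return distribution for every stabilising gain at every state.
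\end{theorem}

The hypotheses hold for almost every plant stabilised by $K$, and so for almost every plant in the open set of Example~\ref{ex:mean}. Expected evaluation of $K$ supports one step of policy iteration. Distributional evaluation of $K$ determines the limit of that iteration, and also the ranking of all linear gains under every law-invariant risk measure.

\subsection{Recovery from Moments and Sampled Returns}

The preceding theorems use entire distributions. Appendix~\ref{app:samples} reduces them to finitely many statistics.

\begin{theorem}\label{thm:samples}
\begin{enumerate}
\item There is an integer $k(n)$ such that two returns of closed loops of order at most $n$ have the same law whenever their first $k(n)$ moments agree.
\item For fixed $n$ and $\gamma$, the definite closed loops for which the equivalence in Theorem~\ref{thm:main} fails lie in the zero set of one non-zero polynomial.
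\item In the setting of Theorem~\ref{thm:improve}, there is an estimator $\hat K_N$, based only on $N$ independent samples of each $G^K(z_j)$, such that $\sqrt N\,\|\hat K_N-K^*\|$ is bounded in probability for almost every plant.
\end{enumerate}
\end{theorem}

\begin{remark}
The estimator sees no trajectory and no stage cost. The result is asymptotic, however. We give no bound on $k(n)$, on the constant in the rate, or on the running time, and we expect the inversion to be badly conditioned when $n$ is large.
\end{remark}

\section{Extension to Partially Observable Systems}\label{sec:lqg}

Suppose that the controller sees only $y_t=Cx_t+\eta_t$, where the $\eta_t\sim\mathcal N(0,\Sigma_y)$ are independent of each other and of the $v_t$. As in \cite{wang2024}, let $u_t=K\hat x_t$ and $\hat x_{t+1}=A\hat x_t+Bu_t+L(y_t-C\hat x_t)$. The state $\bar x_t=(x_t,\,x_t-\hat x_t)$ follows the closed loop
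\[
\bar A=\begin{bmatrix}A+BK&-BK\\0&A-LC\end{bmatrix},\quad
\bar Q=\begin{bmatrix}Q_K&-K^\top RK\\-K^\top RK&K^\top RK\end{bmatrix},\quad
\bar\Sigma=\begin{bmatrix}\Sigma&\Sigma\\\Sigma&\Sigma+L\Sigma_yL^\top\end{bmatrix}.
\]
Let $G^{KL}(\bar x)$ be its return, and let $\bar P=\bar Q+\gamma\bar A^\top\bar P\bar A$.

Theorem~\ref{thm:main} does not apply directly, since these matrices are structured and $\bar Q$ and $\bar\Sigma$ may be singular. The following counterpart is proved in Appendix~\ref{app:lqg}.

\begin{theorem}\label{thm:lqg}
Fix $\gamma$. For almost every $(A,B,C,K,L)$ with $\bar A$ stable, and then for almost every positive definite $(Q,R,\Sigma,\Sigma_y)$, the following holds for all $\bar x$. A closed loop $(\tilde A,\tilde Q,\tilde\Sigma,\gamma)$ of order at most $2n$, started at $\tilde x$, has a return with the law of $G^{KL}(\bar x)$ if and only if its order is $2n$ and, for some invertible $T$,
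\[
\tilde A=\pm T\bar AT^{-1},\quad \tilde\Sigma=T\bar\Sigma T^\top,\quad \tilde x=\pm T\bar x,\quad
(T^\top\tilde PT-\bar P)\bar\Sigma=0,\quad \bar x^\top(T^\top\tilde PT-\bar P)\bar x=0 .
\]
\end{theorem}

The last two conditions fix the parts of $\bar P$ that enter \eqref{eq:series}. The distribution thus determines the return as a function of the disturbances, up to coordinates and signs. It also determines the $2n$ regulator and observer poles up to a common sign, although the estimation error is never observed.

\section{Examples}\label{sec:examples}

\subsection{An Identifiable System of Every Order}

Let $p_1,\ldots,p_n,q_1,\ldots,q_n$ be distinct odd primes. Take $\gamma=1/2$, $\Sigma=I$ and $Q_K=\diag(q_i)$. Let $A_K$ be upper bidiagonal, with diagonal entries $1/p_i$ and ones above them. Then $\mu_i=1/(p_iq_i)$, so the closed loop is non-resonant. A decomposition would give a non-scalar matrix commuting with $\Sigma Q_K$ and $A_K$, and there is none. Hence Theorem~\ref{thm:main} applies.

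\subsection{Role of the Hypotheses}

\emph{Indecomposability.} In a decomposable system one may replace $\diag(A_1,A_2)$ by $\diag(A_1,-A_2)$ without changing the law. Under non-resonance this changes the spectrum by more than a common sign. A non-resonant system is therefore identifiable exactly when it is indecomposable.

\emph{Non-resonance.} Let $Q_K=\Sigma=I_2$, and let $A_K$ be $a\in(0,1)$ times a rotation by $\theta\in(0,\pi)$. This system is indecomposable, but its return distribution does not depend on $\theta$.

\emph{Order and discount.} The pairs $(x_{2t-1},x_{2t})$, with $x_{-1}=0$, form a definite closed loop of order $2n$ with discount $\gamma^2$ and the same return. So the requirement ``$\tilde n\le n$ or $\tilde\gamma=\gamma$'' cannot be dropped.

\emph{Discounting.} Take $x=0$, a finite horizon and no discount. The block Toeplitz maps from normalised disturbance to weighted state of $(A_K,Q_K,\Sigma)$ and of its dual $(A_K^\top,\Sigma,Q_K)$ differ by transposition and time reversal. They have the same singular values, and so the same cost distribution. For the bidiagonal example with $n\ge2$, these two systems are not related by \eqref{eq:equiv}.

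\emph{The disturbance family.} Gamma laws are self-decomposable, so $(d(s)/d(s/\gamma))^{1/2}=\E[e^{-sY/2}]$ for some random variable $Y\ge0$. For independent copies $Y_t$, telescoping gives $\sum_{t\ge1}\gamma^tY_t\eqD G^K(0)$. Hence a scalar memoryless system with disturbance $\pm\sqrt Y$ imitates any given Gaussian system started at rest. Recovery is impossible if the competing disturbance law is unrestricted.

\section{Conclusions}\label{sec:conclusion}

For almost every linear Gaussian system, the discounted return distribution at a single state is a complete invariant of the closed loop. A small number of such distributions determines the plant and the optimal controller, which expected returns need not do. Recovery of the closed loop also holds under output feedback.

Two questions remain open. One is how the sample complexity grows with the dimension. The other is whether recovery holds for a known non-Gaussian disturbance family, where the recursion \eqref{eq:riccati} is not available.

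\appendix

In Appendices~\ref{app:transform}--\ref{app:main} we drop the index $K$ and write a closed loop as $(A,Q,\Sigma,\gamma)$. We factor $\Sigma=DD^\top$ with $D$ of full column rank, and write $v_t=D\xi_t$ with $\xi_t$ standard normal.

\subsection{Proof of Lemma~\ref{lem:transform}}\label{app:transform}

We have $G(x)=\|H\xi+Ox\|_{\ell^2}^2$, where
\[
(Ox)_t=\gamma^{t/2}Q^{1/2}A^tx,\qquad (H\xi)_t=\gamma^{t/2}Q^{1/2}\sum_{\tau<t}A^{t-1-\tau}D\xi_\tau .
\]
Since $\gamma<1$ and $\gamma\rho(A)^2<1$, the operator $H$ is Hilbert--Schmidt. Its singular value decomposition gives \eqref{eq:chi}, with $\lambda_k$ the eigenvalues of $H^*H$. Integrating each coordinate gives \eqref{eq:laplace} with
\[
\Pi(s)=sO^*(I+sHH^*)^{-1}O .
\]
As $O^*O=P$, we get $\Pi(0)=0$, $\Pi'(0)=P$ and $0\le\Pi(s)\le sP$ for $s\ge0$.

For $X\ge0$ and $v\sim\mathcal N(0,\Sigma)$,
\begin{equation}\label{eq:gauss}
\E\big[e^{-(y+v)^\top X(y+v)/2}\big]=\det(I+\Sigma X)^{-1/2}e^{-y^\top\mathcal R(X)y/2},\qquad \mathcal R(X):=X(I+\Sigma X)^{-1}.
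\end{equation}
Inserting this in $G(x)\eqD x^\top Qx+\gamma G(Ax+v)$ yields \eqref{eq:riccati} and \eqref{eq:det}, and then $\Pi(s)\ge sQ$.

Finally, the law determines the meromorphic function $d'/d+(x^\top\Pi x)'$. The second term has no residues, so the residues give the zeros of $d$ with their multiplicities. These determine $d$, and then $x^\top\Pi x$. \hfill$\square$

We record one consequence. Write $\Pi(s)=\sum_{k\ge1}\Pi_ks^k$. The coefficient of $s^k$ in \eqref{eq:riccati} expresses $\Pi_k-\gamma^kA^\top\Pi_kA$ as a polynomial in the data and in $\Pi_1,\ldots,\Pi_{k-1}$. So $\Pi$ is the only power series solution that vanishes at $0$. Together with \eqref{eq:det}, this also shows that every moment of $G(x)$ is a rational function of $(A,Q,\Sigma,\gamma,x)$ whose denominator does not vanish on closed loops.

\subsection{Proof of Theorem~\ref{thm:range}}\label{app:range}

\emph{Necessity.} Let $S$ be the isometry that delays $\xi$ by one step. Then $S^*H^*HS=\gamma H^*H$, and the range of $S$ has codimension at most $m$. Cauchy interlacing gives \eqref{eq:gap}.

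The laws satisfying \eqref{eq:gap} form a closed set. To see this, note that
\[
-2\log\E\big[e^{-sG/2}\big]=\sum_k\log(1+s\lambda_k)+s\big(c+\|\beta\|^2\big)-\sum_k\frac{s^2\lambda_k\beta_k^2}{1+s\lambda_k}.
\]
Along a weakly convergent sequence this is bounded at $s=1$. Hence $\lambda_1$ is bounded, and then so is $c+\|\beta\|^2$. Pass to a subsequence along which $c+\|\beta\|^2$ and all $\lambda_k,\beta_k$ converge. By \eqref{eq:gap}, both series are dominated by a fixed geometric series. The limit therefore has the same form, and its constant $c$ is non-negative by Fatou's lemma.

\emph{Sufficiency.} Split the indices into residue classes modulo $m$ and take direct sums of closed loops. This reduces the problem to $m=1$. By approximation, we may assume that all $\lambda_k>0$ and that $\lambda_{k+1}=\gamma\lambda_k$ for $k\ge N$. Let $Y=\diag(\lambda_k)$ on $\ell^2$.

The numbers $\gamma\lambda_1,\ldots,\gamma\lambda_{N-1}$ interlace $\lambda_1,\ldots,\lambda_N$. By the converse of Cauchy interlacing \cite{fan1957}, they are the eigenvalues of the compression of $\diag(\lambda_1,\ldots,\lambda_N)$ to the orthogonal complement of some unit vector $e\in\R^N$. The compression of $Y$ to $e^\perp\subset\ell^2$ thus has eigenvalues $\gamma\lambda_k$, $k\ge1$. Hence there is an isometry $S$ with range $e^\perp$ and $S^*YS=\gamma Y$.

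If $y$ lies in the range of every $S^k$, then $\langle y,Yy\rangle\le\gamma^k\lambda_1\|y\|^2$ for all $k$, so $y=0$. By the Wold decomposition, $(S^te)_{t\ge0}$ is an orthonormal basis. In this basis $Y$ has entries $\gamma^{(t+u)/2}r_{|t-u|}$, where $(r_k)$ is a positive definite sequence.

By the Fej\'er--Riesz theorem, $(1-k/L)_+\,r_k=\sum_jh_jh_{j+k}$ for some real $h_0,\ldots,h_{L-1}$. Consider the shift register with output $\sum_j\gamma^{-(j+1)/2}h_j\xi_{t-1-j}$, and take the squared output as stage cost. Its operator $H_L$ is injective, and $Y_L=H_L^*H_L$ has entries
\[
\gamma^{(t+u)/2}\,(1-|t-u|/L)_+\,r_{|t-u|}.
\]
These positive operators converge entrywise to $Y$ and have the same diagonal as $Y$. So $Y_L\to Y$ in trace norm, and $Y_L^{1/2}\to Y^{1/2}$ in Hilbert--Schmidt norm.

Write $H_L=V_LY_L^{1/2}$ with $V_L$ an isometry. A second, noise-free shift register with a suitable initial state adds any finitely supported sequence to $H_L\xi$. We choose one close to $V_L\beta$. One further state contributes the constant $c$. The resulting returns converge in mean to a variable with the law \eqref{eq:chi}. \hfill$\square$

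\subsection{Algebraic Independence}\label{app:independence}

In this subsection, unless stated otherwise, $\gamma,a_1,\ldots,a_n$ are multiplicatively independent. Let $\langle a\rangle$ be the multiplicative group generated by the $a_i$. Let $\Lf$ be the field of meromorphic functions on $\Cx$, and let $\Sp$ be the complex symplectic group of $J=\big[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\big]$. Define
\[
M(s)=\begin{bmatrix}I&0\\sQ&I\end{bmatrix}\begin{bmatrix}A^{-1}&A^{-1}\Sigma\\0&A^\top\end{bmatrix}=M_0+sM_1\in\Sp .
\]
Direct multiplication gives
\begin{equation}\label{eq:graph}
M(s)\begin{bmatrix}I\\X\end{bmatrix}=\begin{bmatrix}I\\sQ+A^\top\mathcal R(X)A\end{bmatrix}A^{-1}(I+\Sigma X).
\end{equation}

Put $\Lambda=\diag(\kappa_1,\ldots,\kappa_{2n})=\diag(a_1^{-1},\ldots,a_n^{-1},a_1,\ldots,a_n)$. Let $w_i$ and $l_i$ be dual bases of eigenvectors of $A$ and $A^\top$. The vectors $(w_i,0)$ and $((a_iA-I)^{-1}\Sigma l_i,\,l_i)$ are the columns of a matrix $F_0\in\Sp$ with $M_0F_0=F_0\Lambda$. The equation
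\begin{equation}\label{eq:F}
M(s)F(\gamma s)=F(s)\Lambda,\qquad F(0)=F_0,
\end{equation}
has a unique power series solution. Indeed, a column $f(s)=\sum_kf_ks^k$ with eigenvalue $\kappa$ must satisfy
\begin{equation}\label{eq:coeff}
(\kappa I-\gamma^kM_0)f_k=\gamma^{k-1}M_1f_{k-1},\qquad k\ge1,
\end{equation}
and the matrix on the left is invertible. Since $\|f_k\|=O(\gamma^k)\|f_{k-1}\|$, the solution is entire.

The matrix $Z=F^\top JF$ satisfies $Z(\gamma s)=\Lambda Z(s)\Lambda$. As $\gamma^k\ne\kappa_i\kappa_j$ for $k\ge1$, it is constant, so $F(s)\in\Sp$. By \eqref{eq:graph}, the block quotient $F_{21}F_{11}^{-1}$ solves \eqref{eq:riccati}, and it vanishes at $0$. Therefore
\begin{equation}\label{eq:PiF}
\Pi=F_{21}F_{11}^{-1}.
\end{equation}

Call a closed loop \emph{regular} if $\gamma,a_1,\ldots,a_n$ are multiplicatively independent and, in each column of $F$, the $2n$ entries are linearly independent over $\Cx(s)$.

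Regularity implies that $(A,D)$ is controllable. Otherwise $l_i^\top\Sigma=0$ for some $i$, and $(l_i^\top,0)M(s)=a_i^{-1}(l_i^\top,0)$. For a column $f$ with $\kappa\ne a_i^{-1}$, the function $u=(l_i^\top,0)f$ would satisfy $u(\gamma s)=a_i\kappa u(s)$ and so would vanish identically.

\begin{lemma}\label{lem:descent}
Let $\mathcal D$ be a diagonalisable operator on a complex vector space $\mathcal V$, with eigenvalues in $\langle a\rangle$, and let $b\ge1$ be an integer. Every $\Lf$-subspace of $\Lf\otimes\mathcal V$ that is stable under $f(s)\otimes y\mapsto f(\gamma^bs)\otimes\mathcal Dy$ is spanned by eigenvectors of $\mathcal D$ lying in $\mathcal V$.
\end{lemma}

\begin{proof}
Fix an eigenbasis $y_i$ with eigenvalues $\delta_i$. The subspace is spanned by its non-zero elements of minimal support. Let $u=\sum_if_iy_i$ be one of them, scaled so that $f_1=1$. Its image minus $\delta_1u$ has smaller support, and so is zero. Thus $f_i(\gamma^bs)=(\delta_1/\delta_i)f_i(s)$. A non-zero Laurent coefficient of $f_i$ of order $k$ forces $\gamma^{bk}=\delta_1/\delta_i$. Hence $k=0$ and $\delta_i=\delta_1$.
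\end{proof}

\begin{lemma}\label{lem:generic}
For a regular closed loop, every polynomial $f(s,g)$ with $f(s,F(s))\equiv0$ vanishes on $\Cx\times\Sp$. Consequently, the entries $\Pi_{ij}$, $i\le j$, are algebraically independent over $\Cx(s)$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be the ideal of these polynomials, and define
\[
\mathcal G=\{h\in\Sp:\ f(s,F(s)h)\equiv0\text{ for all }f\in\mathcal I\}.
\]
If $h\in\mathcal G$ and $f\in\mathcal I$, then $f(s,gh)$ belongs to $\mathcal I$. So $\mathcal G$ is a Zariski closed submonoid of $\Sp$, and hence an algebraic subgroup. We must show that $\mathcal G=\Sp$.

Put $\varphi_f(s,h)=f(s,F(s)h)\in\Lf\otimes\Cx[\Sp]$. If $f\in\mathcal I$, then $\hat f(s,g)=f(\gamma s,M(s)^{-1}g\Lambda)$ is in $\mathcal I$ by \eqref{eq:F}, and
\[
\varphi_{\hat f}(s,h)=\varphi_f(\gamma s,\Lambda^{-1}h\Lambda).
\]
Conjugation by $\Lambda$ acts diagonally on monomials in the entries of $h$. By Lemma~\ref{lem:descent}, the $\Lf$-span of the $\varphi_f$ is spanned by polynomials in $h$ alone that are eigenvectors of this conjugation. Their common zero set is $\mathcal G$. It follows that $\Lambda$ normalises $\mathcal G$. It also follows, after discarding the countably many poles of the coefficients relating the two spanning sets, that
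\begin{equation}\label{eq:torsor}
\mathcal X_s:=\{g\in\Sp:\ f(s,g)=0\text{ for all }f\in\mathcal I\}=F(s)\mathcal G
\end{equation}
for all but countably many $s$.

Let $\mathfrak g$ be the Lie algebra of $\mathcal G$. The roots of $\mathfrak{sp}_{2n}$ are exactly the differences of two distinct weights of $\Cx^{2n}$. Conjugation by $\Lambda$ acts on the corresponding root space by $\kappa_i/\kappa_j$. These numbers differ from $1$ and are distinct for distinct roots. So $\mathfrak g$ is a sum of root spaces and a space of diagonal matrices.

For $i\ne j$, write $j\to i$ if the root space of $\kappa_i/\kappa_j$ lies in $\mathfrak g$. If $j\to i\to k$ and $k\ne j$, then $j\to k$. This is because the bracket of two root spaces is the root space of the sum whenever that sum is a root. Hence the span $W_j$ of the standard vector $e_j$ and of all $e_i$ with $j\to i$ is $\mathfrak g$-invariant.

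Suppose that $\mathcal G\ne\Sp$. Since $\Sp$ is connected and the root spaces generate $\mathfrak{sp}_{2n}$, some $W_j$ is a proper subspace. It is preserved by the identity component of $\mathcal G$, so its $\mathcal G$-orbit is finite. Let $\psi(g)$ be a ratio of two Pl\"ucker coordinates of $gW_j$, with a denominator that does not vanish identically along $F$. The set
\[
\{(s,\psi(g)):\ g\in\mathcal X_s,\ \psi(g)\text{ defined}\}\subset\Cx^2
\]
is constructible. By \eqref{eq:torsor}, its fibres are finite for all but countably many $s$, so it lies on an algebraic curve. Thus $\psi(F(s))$ is both algebraic and meromorphic on $\Cx$, and is therefore rational.

The proper subspace $F(s)W_j$ is thus defined over $\Cx(s)$. It contains the $j$th column of $F$, which contradicts regularity. This proves the first claim. The second follows from \eqref{eq:PiF}, because $g_{21}g_{11}^{-1}$ takes every symmetric value on $\Sp$.
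\end{proof}

For a symmetric $n\times n$ matrix variable $X$, let $\mm(X)$ be a column of minors that forms a basis of the span of all minors of $X$. We include the empty minor $1$ and the entries $X_{ij}$, $i\le j$. The length $\nu_n$ of this column is strictly increasing in $n$.

The vector $\mm(X)$ gives linear coordinates for the Pl\"ucker vector of the Lagrangian subspace spanned by $\big[\begin{smallmatrix}I\\X\end{smallmatrix}\big]$. These Pl\"ucker vectors span an irreducible representation $\varrho$ of $\Sp$ \cite[Thm.~17.5]{fulton1991}. Taking maximal minors in \eqref{eq:graph} gives
\[
\det(I+\Sigma X)\,\mm\big(sQ+A^\top\mathcal R(X)A\big)=\mathcal A(s)\mm(X),\qquad \mathcal A(s)=\det(A)\,\varrho(M(s)).
\]
Evaluation at $\nu_n$ suitable matrices $X$ shows that $\mathcal A$ is polynomial in $(s,A)$. So the first identity extends to singular $A$. By \eqref{eq:riccati} and \eqref{eq:det}, \emph{every} closed loop therefore satisfies
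\begin{equation}\label{eq:v}
\mathbf v(s)=\mathcal A(s)\mathbf v(\gamma s),\qquad \mathbf v(s):=d(s)\,\mm(\Pi(s)).
\end{equation}

Let $\mathcal E$ be the $\Cx(s)$-span of the entries of $\mathbf v$. It contains $d$ and has dimension at most $\nu_n$. By \eqref{eq:v} it is stable under $s\mapsto s/\gamma$. This substitution preserves dimension, so $\mathcal E$ is also stable under $s\mapsto\gamma s$.

\begin{lemma}\label{lem:simple}
For a regular closed loop, $\dim\mathcal E=\nu_n$. For every integer $b\ge1$, the only subspaces of $\mathcal E$ that are stable under $s\mapsto\gamma^bs$ are $0$ and $\mathcal E$.
\end{lemma}

\begin{proof}
The dimension follows from Lemma~\ref{lem:generic}. Let $\mathcal E_0$ be a proper stable subspace, and let $\mathcal U$ be the space of rational rows $\ell$ with $\ell\mathbf v\in\mathcal E_0$. Put $M^{(b)}(s)=M(s)\cdots M(\gamma^{b-1}s)$. If $\ell\in\mathcal U$, then \eqref{eq:v} shows that $\hat\ell(s)=\ell(\gamma^bs)\varrho(M^{(b)}(s))^{-1}$ is in $\mathcal U$. By \eqref{eq:F},
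\[
\hat\ell(s)\varrho(F(s))=\ell(\gamma^bs)\varrho(F(\gamma^bs))\,\varrho(\Lambda)^{-b}.
\]
By Lemma~\ref{lem:descent}, the $\Lf$-span of $\mathcal U\varrho(F)$ is spanned by constant rows. It is proper, so some constant $y\ne0$ satisfies $\ell\varrho(F)y=0$ for all $\ell\in\mathcal U$. Lemma~\ref{lem:generic} gives $\ell\varrho(g)y=0$ for all $g\in\Sp$. Since $\varrho$ is irreducible, $\mathcal U=0$.
\end{proof}

\subsection{Rigidity of Regular Closed Loops}\label{app:rigid}

We use the following theorem of Hua \cite{hua1949}; see also \cite[Ch.~5]{wan1996}. Let $\mathbb F$ be a field of characteristic other than $2$, and let $n\ge2$. Let $\phi$ be a bijection of the symmetric $n\times n$ matrices over $\mathbb F$ such that $\rank(X-Y)=1$ if and only if $\rank(\phi(X)-\phi(Y))=1$. Then $\phi(X)=\alpha g^\top X^\tau g+S$, where $\alpha\ne0$ is a scalar, $g$ is invertible, $S$ is symmetric, and $\tau$ is an automorphism of $\mathbb F$ applied entrywise.

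We also use an elementary fact about symmetric matrices $X_0,X_1$:
\begin{equation}\label{eq:shift}
\det(X+X_0)=\det(X+X_1)\text{ for all symmetric }X\quad\Longrightarrow\quad X_0=X_1 .
\end{equation}
It follows by comparing the terms $\operatorname{tr}(\adj(X)X_i)$ of second highest degree.

\begin{lemma}\label{lem:rigid}
Let $(A,Q,\Sigma,\gamma)$ be a regular closed loop of order $n$, and let $(\tilde A,\tilde Q,\tilde\Sigma,\gamma)$ be any closed loop of order $\tilde n\le n$. Then $\tilde G(\tilde x)\eqD G(x)$ if and only if $\tilde n=n$ and, for some real invertible $T$,
\[
\tilde A=\pm TAT^{-1},\quad\tilde\Sigma=T\Sigma T^\top,\quad\tilde x=\pm Tx,\quad(T^\top\tilde PT-P)\Sigma=0,\quad x^\top(T^\top\tilde PT-P)x=0 .
\]
\end{lemma}

\begin{proof}
Sufficiency follows from \eqref{eq:series}, because $v_t$ lies in the range of $\Sigma$. For necessity, Lemma~\ref{lem:transform} gives $\tilde d=d$ and $\tilde x^\top\tilde\Pi\tilde x=x^\top\Pi x$.

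\emph{Step 1: the spaces of minors coincide.} The space $\mathcal E\cap\tilde{\mathcal E}$ contains $d$ and is stable under $s\mapsto\gamma s$. By Lemma~\ref{lem:simple}, $\mathcal E\subseteq\tilde{\mathcal E}$. Comparing dimensions gives $\tilde n=n$ and $\mathcal E=\tilde{\mathcal E}$. Hence
\[
\mm(\tilde\Pi(s))=\Omega(s)\,\mm(\Pi(s))
\]
for a unique invertible rational matrix $\Omega$. It is real by uniqueness.

By \eqref{eq:v}, $\Omega(s)=\tilde{\mathcal A}(s)\Omega(\gamma s)\mathcal A(s)^{-1}$, and both outer factors are polynomial. A pole of $\Omega$ at $s_0\ne0$ would therefore give poles at all $\gamma^ks_0$, $k\ge0$. So $\Omega$ has no pole in $\Cx\setminus\{0\}$.

\emph{Step 2: the relation is affine.} Define a symmetric matrix $\phi(X)$ by reading off the rows of $\Omega\mm(X)$ that correspond to matrix entries. The identity $\mm(\phi(X))=\Omega\mm(X)$ holds at $X=\Pi$, and so it holds identically by Lemma~\ref{lem:generic}. The entries of $\tilde\Pi$ generate the same field over $\Cx(s)$ as those of $\Pi$, so they are also algebraically independent. The same construction with $\Omega^{-1}$ thus yields an inverse of $\phi$. Hence $\phi$ is a bijection of the symmetric matrices over $\R(s)$.

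We claim that $\rank(X-Y)\le1$ if and only if $\frac12(\mm(X)+\mm(Y))$ lies in the image of $\mm$. Minors are affine along directions of rank one, which proves one implication. Conversely, if the average equals $\mm(Z)$, then $Z=\frac12(X+Y)$. Each $2\times2$ minor $q$ then satisfies $0=\frac12(q(X)+q(Y))-q(Z)=\frac14q(X-Y)$.

This criterion is preserved by $\Omega$ and $\Omega^{-1}$, so Hua's theorem applies. Since $\phi$ is polynomial, $\tau$ is a polynomial function that fixes the integers, and so $\tau$ is the identity. We obtain
\begin{equation}\label{eq:affine}
\phi(X)=\alpha(s)\,g(s)^\top Xg(s)+S(s),\qquad \tilde\Pi=\phi(\Pi).
\end{equation}
For $n=1$ this is immediate from $\mm(X)=(1,X)^\top$. Rescale $\alpha$ and $g$ so that the entries of $g$ are real polynomials with no common factor.

\emph{Step 3: $g$ and $\alpha$ are constant.} Start the system at $0$ and put $\xi=(\xi_0,\ldots,\xi_{n-1})$. Write $x_n=\mathcal C\xi$ and $\sum_{t<n}\gamma^{t-n}x_t^\top Qx_t=\xi^\top\Delta\xi$, where $\Delta\ge0$. The Markov property and \eqref{eq:laplace} give
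\[
\frac{d(\gamma^{-n}s)}{d(s)}=\det\big(I+s\Delta+\mathcal C^\top\Pi(s)\mathcal C\big)=\det(I+s\Delta)\det\big(I+V(s)\Pi(s)\big),
\]
where $V(s)=\mathcal C(I+s\Delta)^{-1}\mathcal C^\top$. The same formula holds for the second system. By \eqref{eq:affine} and Lemma~\ref{lem:generic},
\[
\det(I+s\Delta)\det(I+VX)=\det(I+s\tilde\Delta)\det\big(I+\tilde V\phi(X)\big)
\]
identically in $X$. By controllability $V$ is invertible, so the left side has degree $n$ in $X$. Hence $\tilde V$ is invertible, and $\tilde{\mathcal C}$ has full row rank. Normalising the leading terms and applying \eqref{eq:shift} gives $\tilde V^{-1}+S=\alpha g^\top V^{-1}g$. Therefore
\begin{equation}\label{eq:precision}
\tilde V^{-1}+\tilde\Pi=\alpha\,g^\top\big(V^{-1}+\Pi\big)g .
\end{equation}

For $s>0$ we have
\[
V^{-1}+\Pi\ge(\mathcal C\mathcal C^\top)^{-1},\qquad 0<\tilde V^{-1}+\tilde\Pi\le(1+s\|\tilde\Delta\|)(\tilde{\mathcal C}\tilde{\mathcal C}^\top)^{-1}+s\tilde P .
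\]
So \eqref{eq:precision} gives $\alpha>0$ and $\alpha g_{ij}^2\le c(1+s)$, for some constant $c$ and all but finitely many $s>0$. The function $\alpha g_{ij}^2$ is the coefficient of $X_{ii}$ in $\phi(X)_{jj}$, so it is an entry of $\Omega$. By Step~1 and this bound, it is a polynomial of degree at most one. As the $g_{ij}$ have no common factor, $\alpha$ is a polynomial. Then $\deg\alpha+2\deg g_{ij}\le1$ for every non-zero entry, so $g$ is constant.

Similarly, \eqref{eq:det} gives the identity
\begin{equation}\label{eq:onestep}
\det(I+\Sigma X)=\det\big(I+\tilde\Sigma\phi(X)\big).
\end{equation}
The terms of highest degree in $X$ are $\det(D^\top XD)$ and $\alpha^m\det(\tilde D^\top g^\top Xg\tilde D)$, where $m=\rank\Sigma=\rank\tilde\Sigma\ge1$. So $\alpha$ is a positive constant.

\emph{Step 4: identification.} Put $T=(\sqrt\alpha\,g)^{-1}$, and use $T$ to change the coordinates of the second system. Then $\tilde\Pi=\Pi+S(s)$, with $S(0)=0$ and $S'(0)=\tilde P-P$. At $s=0$, the linear terms of \eqref{eq:onestep} give $\tilde\Sigma=\Sigma$. For general $s$, \eqref{eq:onestep} and \eqref{eq:shift} then give $D^\top S(s)D=0$.

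Subtract the two equations \eqref{eq:riccati}. By Lemma~\ref{lem:generic} we may replace $\Pi(\gamma s)$ by a variable $X$, which gives
\[
S(s)=s(\tilde Q-Q)+\tilde A^\top\mathcal R\big(X+S(\gamma s)\big)\tilde A-A^\top\mathcal R(X)A .
\]
At $s=0$, the linear terms give $\tilde A^\top X\tilde A=A^\top XA$ for all symmetric $X$. Hence $\tilde A=\pm A$. It follows that $\mathcal R(X+S(\gamma s))-\mathcal R(X)$ does not depend on $X$. Since $\mathcal R(X)D=XD(I+D^\top XD)^{-1}$ and $D^\top SD=0$, the product of this difference with $D$ is
\[
S(\gamma s)D\,(I+D^\top XD)^{-1}.
\]
This is independent of $X$ only if $SD=0$. Thus $(\tilde P-P)\Sigma=0$.

Finally, $\tilde x^\top(\Pi+S)\tilde x=x^\top\Pi x$. By Lemma~\ref{lem:generic}, $\tilde x\tilde x^\top=xx^\top$ and $\tilde x^\top S\tilde x=0$. These give the two remaining conditions.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

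We first give a criterion for regularity. Write $Q=EE^\top$ with $E\in\R^{n\times q}$. Then $M_1=UV$, where $U=\big[\begin{smallmatrix}0\\E\end{smallmatrix}\big]$ and $V=[E^\top\ 0]M_0$. Solving the block triangular system gives
\[
\Psi(z):=\gamma^{-1}V(zI-M_0)^{-1}U=-\gamma^{-1}E^\top(I-zA)^{-1}\Sigma(I-z^{-1}A^\top)^{-1}E .
\]

\begin{lemma}\label{lem:criterion}
Let $\gamma,a_1,\ldots,a_n$ be multiplicatively independent. The closed loop is regular if the following conditions hold.
\begin{enumerate}
\item[(a)] Every $\kappa_i$ is a pole of $\Psi$.
\item[(b)] $\Psi(\gamma^j\kappa_i)$ is invertible for all $i$ and all integers $j\ne0$.
\item[(c)] No subspace $W$ of $\Cx(z)^q$, other than $0$ and $\Cx(z)^q$, satisfies $\Psi(z)W(z)\subseteq W(z/\gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a column $f$ of $F$ with eigenvalue $\kappa$. Put $\zeta_k=\kappa\gamma^{-k}$ and $c_k=\gamma^{-1}Vf_{k-1}$. By \eqref{eq:coeff},
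\[
f_k=(\zeta_kI-M_0)^{-1}Uc_k,\qquad c_{k+1}=\Psi(\zeta_k)c_k,\qquad k\ge1 .
\]
By (a), $V$ annihilates no right eigenvector of $M_0$, and no left eigenvector annihilates $U$. So $c_1\ne0$, and (b) gives $c_k\ne0$ for all $k$.

Let $\mathcal N$ be the space of rational rows $r$ with $r(\zeta_k)c_k=0$ for all large $k$. It is a proper subspace, and it is stable under $r(z)\mapsto r(z/\gamma)\Psi(z)$. Applying (c) to its annihilator gives $\mathcal N=0$.

Suppose that a non-zero rational row annihilates $f$. We may take it to be $\sum_{i=0}^e\ell_is^i$ with $\ell_0\ne0$. Expressing the coefficient of $s^k$ in terms of $c_{k-e}$ shows that
\[
r(z)=\sum_{i=0}^e\ell_i(\gamma^izI-M_0)^{-1}U\,\Psi(\gamma^{i+1}z)\cdots\Psi(\gamma^ez)
\]
satisfies $r(\zeta_k)c_{k-e}=0$ for $k>e$. So $r(\gamma^{-e}z)$ lies in $\mathcal N$, and $r=0$.

At each $z=\kappa_j$, the terms with $i\ge1$ are holomorphic, and $\Psi(\gamma z)\cdots\Psi(\gamma^ez)$ is holomorphic and invertible. Hence $\ell_0(zI-M_0)^{-1}U$ has no pole. By (a), $\ell_0$ annihilates every eigenvector of $M_0$. This contradicts $\ell_0\ne0$.
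\end{proof}

\emph{The closed loop of Theorem~\ref{thm:main} is regular.} Choose coordinates with $Q=E=I$, and put $\Gamma=\Sigma^{-1}A$. The eigenvalues of $\Gamma$ are the $\mu_i$. We have $\Psi=-\gamma^{-1}\Phi^{-1}$, where
\[
\Phi(z)=(I-z^{-1}A^\top)\Sigma^{-1}(I-zA)=\Sigma^{-1}+A^\top\Sigma^{-1}A-z\Gamma-z^{-1}\Gamma^\top .
\]
The zeros of $\det\Phi$ are the $a_i^{\pm1}$, so (a) and (b) hold.

Suppose that (c) fails for a subspace $W$ of dimension $r$, where $0<r<n$. Let $\omega(z)$ be its Pl\"ucker vector, scaled to have polynomial entries with no common zero, and let $e$ be its degree. Since $\Phi(z)W(z/\gamma)=W(z)$,
\[
\big(\wedge^r\Phi(z)\big)\,\omega(z/\gamma)=\vartheta(z)\,\omega(z)
\]
for a rational function $\vartheta$. In $\Cx\setminus\{0\}$, this function has no poles, and its zeros are among the $a_i^{\pm1}$.

For an index set $\mathsf I$, write $\mu_{\mathsf I}=\prod_{i\in\mathsf I}\mu_i$. The leading terms at infinity and at zero give
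\[
\vartheta(z)=(-1)^r\big(\gamma^{-e}\mu_{\mathsf I}\,z^r+\cdots+\mu_{\mathsf J}\,z^{-r}\big)
\]
for two index sets of size $r$. The product of the zeros of $\vartheta$ is thus $\gamma^e\mu_{\mathsf J}/\mu_{\mathsf I}$, and it lies in $\langle a\rangle$. Non-resonance forces $e=0$ and $\mathsf I=\mathsf J$.

So $W$ is a constant subspace. It is invariant under every $\Phi(z)$, and hence under $\Gamma$ and $\Gamma^\top$. Both restrictions to $W$ have determinant $\mu_{\mathsf I}$. They are Hermitian adjoints of each other, so $\mu_{\mathsf I}$ is real. Because the $\mu_i$ are multiplicatively independent, $W$ is spanned by the eigenvectors of $\Gamma$ indexed by $\mathsf I$, and $\{\mu_i:i\in\mathsf I\}$ is closed under conjugation. Hence $W$ is the complexification of a real subspace.

Since $\Phi(z)^\top=\Phi(1/z)$, the complement $W^\perp$ is also invariant. The kernel of $\Phi(1/a_i)$ is the line spanned by the eigenvector $w_i$ of $A$, so this line lies in $W$ or in $W^\perp$. Thus $A$ preserves both spaces, and so does $\Sigma^{-1}=\Gamma A^{-1}$. This contradicts indecomposability. By Lemma~\ref{lem:criterion}, the closed loop is regular.

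\emph{Order and discount.} Assume that the two returns have the same law, so that $\tilde d=d$. By \eqref{eq:det} and $sQ\le\Pi(s)\le sP$, every definite closed loop satisfies
\[
\log d(s)=\sum_{t\ge1}\log\det\big(I+\Sigma\Pi(\gamma^ts)\big)\sim\frac{n(\log s)^2}{2\log(1/\gamma)},\qquad s\to\infty .
\]
Hence $\tilde\gamma^{\,n}=\gamma^{\tilde n}$. In particular, $\tilde n\le n$ under either hypothesis of the theorem. The space $\mathcal E\cap\tilde{\mathcal E}$ contains $d$ and is stable under $s\mapsto\gamma^{\tilde n}s$. Lemma~\ref{lem:simple} gives $\nu_n\le\nu_{\tilde n}$. So $\tilde n=n$ and $\tilde\gamma=\gamma$.

\emph{The matrices.} Lemma~\ref{lem:rigid} now applies. As $\Sigma>0$, it gives $T^\top\tilde PT=P$, and the Lyapunov equations give $T^\top\tilde QT=Q$. This proves \eqref{eq:equiv}. The converse was noted in Section~\ref{sec:problem}.

\emph{Genericity.} Fix a non-trivial multiplicative relation. Take the product of the expressions ``monomial minus $1$'' over all orderings of the $a_i$ and of the $\mu_i$. This product is a rational function of $(A,Q,\Sigma)$, and diagonal matrices show that it is not identically zero. There are countably many relations, so the resonant closed loops form a null set.

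For a decomposable closed loop, the matrices commuting with both $A$ and $\Sigma Q$ form a space of dimension at least two. This is an algebraic condition, and it fails for the bidiagonal example of Section~\ref{sec:examples}. So the decomposable closed loops also form a null set. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:improve}}\label{app:improve}

Let $y_j=[A\ B]z_j$, and let $c_j$ be the stage cost at $z_j$. By \eqref{eq:gauss} and \eqref{eq:det},
\[
\E\big[e^{-sG^K(z_j)/2}\big]=d(s)^{-1/2}e^{-(sc_j+y_j^\top\Xi(s)y_j)/2},\qquad \Xi(s)=\mathcal R(\Pi(\gamma s)).
\]
As in Lemma~\ref{lem:transform}, the law determines both $d$ and the exponent. Hence $\tilde G^K(0)\eqD G^K(0)$. Theorem~\ref{thm:main} provides $T$, and $T^\top\tilde\Xi T=\Xi$.

By Lemma~\ref{lem:generic}, the matrix $\Xi=A_K^{-\top}(\Pi-sQ_K)A_K^{-1}$ has algebraically independent entries on and above the diagonal. Equality of the exponents therefore gives $\tilde y_j=\epsilon_jTy_j$ with $\epsilon_j=\pm1$. By linearity, $\sum_{j\ge1}(\epsilon_j-\epsilon_0)y_j=0$. The hypothesis on partial sums forces $\epsilon_j=\epsilon_0$ for all $j$.

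Thus $[\tilde A\ \tilde B]=\epsilon_0T[A\ B]$, and so $\tilde A_K=\epsilon_0TA_K$. Comparing with $\tilde A_K=\pm TA_KT^{-1}$ gives $T=\pm I$. The stated equalities follow. The substitution $(x_t,u_t)\mapsto(-1)^t(x_t,u_t)$ shows that the common sign does not affect the return distribution of any linear gain. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:samples}}\label{app:samples}

1) By Appendix~\ref{app:transform}, the difference of the $k$th moments of two returns is a rational function of the two parameter sets, with a non-vanishing denominator. By Hilbert's basis theorem, finitely many of the numerators generate the ideal of all of them. There are finitely many pairs of orders to consider. The moments determine the law, because the Laplace transform is analytic at $0$.

2) The case $\tilde\gamma=\gamma$ forces $\tilde n=n$, by the growth of $d$. So only competitors of order at most $n$ matter. By part~1 and the Tarski--Seidenberg theorem, the exceptional set is semialgebraic. It is null by Theorem~\ref{thm:main}, and so it lies in a proper algebraic subset.

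3) Let $\Theta$ be the open semialgebraic set of plants stabilised by $K$. The argument of part~1 gives a rational map $\chi$ on $\Theta$ that lists finitely many moments of the $G^K(z_j)$ and determines their laws. Let $\mathcal Y=\chi(\Theta)$. Its dimension $r$ is the generic rank of the derivative of $\chi$.

By semialgebraic choice \cite{bochnak1998}, $\chi$ has a semialgebraic right inverse on $\mathcal Y$. Composing it with the optimal gain gives a semialgebraic map $\mathcal K$ on $\mathcal Y$. By Theorem~\ref{thm:improve}, $\mathcal K(\chi(\theta))=K^*(\theta)$ for almost every $\theta\in\Theta$.

By semialgebraic stratification \cite{bochnak1998}, outside a subset of dimension less than $r$, the set $\mathcal Y$ is locally a smooth manifold on which $\mathcal K$ is smooth. The preimage of that subset is null, because near almost every $\theta$ the map $\chi$ is a submersion onto an $r$-dimensional manifold. So, for almost every $\theta$, the map $\mathcal K$ is Lipschitz on a neighbourhood of $\chi(\theta)$ in $\mathcal Y$.

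Let $\hat\chi$ be the vector of empirical moments. Choose $\hat y\in\mathcal Y$, semialgebraically in $\hat\chi$, with $\|\hat y-\hat\chi\|\le\operatorname{dist}(\hat\chi,\mathcal Y)+1/N$. Set $\hat K_N=\mathcal K(\hat y)$. Then
\[
\|\hat y-\chi(\theta)\|\le2\|\hat\chi-\chi(\theta)\|+1/N ,
\]
and Chebyshev's inequality gives the claim. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:lqg}}\label{app:lqg}

By Lemma~\ref{lem:rigid}, it suffices to prove that the augmented closed loop is regular. Put $A_L=A-LC$ and $A_c=A+BK-LC$. Let $\mathcal Z$ be the countable set of numbers $\gamma^ka^{\pm1}$, where $k$ is an integer and $a$ is an eigenvalue of $\bar A$. Almost every $(A,B,C,K,L)$ has the following properties:
\begin{itemize}
\item $\gamma$ and the $2n$ eigenvalues of $\bar A$ are multiplicatively independent;
\item $(A_K,LC)$ is controllable and $(BK,A_L)$ is observable;
\item $(A_c)_{11}\notin\mathcal Z$.
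\end{itemize}
Indeed, the failure of each property lies in a countable union of algebraic sets, and each of these sets is proper. For the first property, this follows from pole placement. For the second, take $A$ diagonal with distinct entries, and let one of $BK$, $LC$ be zero and the other the all-ones matrix. For the third, take $A$ diagonal and let $BK$ and $LC$ be multiples of $e_1e_1^\top$. Fix matrices with all three properties.

We first find one regular closed loop on the boundary of the family. Take $\Sigma=bb^\top$, $Q=cc^\top$, $\Sigma_y=0$ and $R=0$. In Lemma~\ref{lem:criterion} we then have $q=1$, so (c) is automatic. Moreover $\Psi(z)=-\gamma^{-1}h(z)h(1/z)$, where
\[
h(z)=\frac{c^\top Y(z)\,b}{\det(zI-\bar A)},\qquad Y(z)=\adj(zI-A_K)\,(zI-A_c)\,\adj(zI-A_L).
\]

We check that $Y(z)\ne0$ for every $z\in\mathcal Z$. If $z$ is an eigenvalue of $A_K$ with left eigenvector $l$, then the first adjugate has row space spanned by $l^\top$, the second is invertible, and $l^\top(zI-A_c)=l^\top LC\ne0$. If $z$ is an eigenvalue of $A_L$ with eigenvector $w$, the same argument applies with $(zI-A_c)w=-BKw\ne0$. In the remaining case both adjugates are invertible and $A_c\ne zI$.

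Since $\mathcal Z$ is countable, there are real vectors $b,c$ with $c^\top Y(z)b\ne0$ for all $z\in\mathcal Z$. Conditions (a) and (b) then hold, so this closed loop is regular.

Now let $(Q,R,\Sigma,\Sigma_y)$ range over all symmetric matrices. The matrices $\bar Q$ and $\bar\Sigma$ depend linearly on them. By \eqref{eq:coeff} and the formula for $F_0$, the Taylor coefficients of $F$ depend on them polynomially. A given column of $F$ is annihilated by a non-zero polynomial row of degree at most $e$ exactly when a homogeneous linear system in finitely many unknowns has a non-zero solution. This is an algebraic condition on $(Q,R,\Sigma,\Sigma_y)$, and it fails at the point just constructed. The union of these conditions over all columns and all $e$ is therefore a null set. \hfill$\square$

\end{document}
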